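# A phase-scaled SHSS iteration method and an assembly principle for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized single-step Hermitian and skew-Hermitian splitting (P-SHSS) method multiplies a complex symmetric system by one complex number, and it assumes that the real and imaginary parts are both semi-definite. We give each unknown its own phase. We characterize the complex symmetric matrices $A$ such that, for every diagonal $Z$ with positive real part, a diagonal scaling moves the numerical range of $A+Z$ into a prescribed open sector. These matrices form a convex cone, so the property passes from element matrices to the assembled matrix with no loss in the angle. We obtain the optimal angles for diagonally dominant matrices and for networks with sectorial branches. Every complex symmetric diagonally dominant matrix is shown to be congruent, by a diagonal unitary matrix, to one whose real and imaginary parts are both diagonally dominant and positive semi-definite. If it is nonsingular, the resulting iteration has contraction factor at most $\sqrt2/2$ in the energy norm. If the dominance has relative margin $\delta$, the phases can be computed from $O(\log^2(1/\delta))$ real diagonally dominant systems.

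**Keywords:** Complex symmetric linear system; Hermitian and skew-Hermitian splitting; Diagonal scaling; Numerical range; Convergence analysis

## 1. Introduction

Alternating-current networks and elliptic equations with complex coefficients give rise to large sparse systems

$$Ax\equiv(W+\mathrm iT)x=b,\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric and $x,b\in\mathbb C^n$.

When $A$ is nonsingular and $W,T$ are positive semi-definite, (1.1) can be reduced to a short sequence of real positive definite systems. Axelsson and Kucherov [1] did this through a real equivalent formulation. Bai, Benzi and Chen [2] did it by modifying the Hermitian and skew-Hermitian splitting (HSS) method of [3]. Li and Wu [4] proposed a single-step HSS (SHSS) method, and Zeng and Ma [5] applied it after multiplying (1.1) by $\omega-\mathrm i$.

**Algorithm 1.1.** The P-SHSS iteration method [5].

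Choose $\alpha,\omega>0$ and $x^{(0)}$. For $k=0,1,\ldots$, solve

$$(\alpha I+\omega W+T)x^{(k+1)}=(\alpha I-\mathrm i(\omega T-W))x^{(k)}+(\omega-\mathrm i)b.$$

The multiplier helps because the numerical range of $A$ lies in a quadrant, which can be turned towards the positive real axis. A scalar cannot make a sector narrower, however. If $T$ is indefinite, the opening may be arbitrarily close to $\pi$, even for a Laplacian with an imaginary potential. Systems with an indefinite part are therefore treated by separate methods; see [6,7].

We replace the scalar by a vector of phases $\theta\in\mathbb R^n$. Put $U_\theta=\operatorname{diag}(e^{\mathrm i\theta_j/2})$ and write

$$U_\theta AU_\theta=H+\mathrm iQ.$$

The matrices $H$ and $Q$ are real symmetric and vanish wherever $A$ does.

**Algorithm 1.2.** The phase-scaled SHSS iteration method.

Choose $\theta$, a real positive definite matrix $V$ and $y^{(0)}$. For $k=0,1,\ldots$, compute

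$$(V+H)y^{(k+1)}=(V-\mathrm iQ)y^{(k)}+U_\theta b,\qquad x^{(k+1)}=U_\theta y^{(k+1)}.$$

Algorithm 1.1 corresponds to a constant $\theta$ and a scalar matrix $V$.

The question is when good phases exist. Different parts of a mesh call for different phases, and a varying phase disturbs the couplings between them. Our main result (Theorem 2.2 and Corollary 2.3) settles this conflict. Suppose that each element matrix can be scaled into a given open sector after the addition of any diagonal matrix with positive real part. Then the assembled matrix has the same property, with the same sector.

This yields the optimal opening $\pi/2$ for diagonally dominant matrices. It yields the optimal opening $\pi/2+\gamma$ for networks with passive shunts whose branch admittances have arguments in $[-\gamma,\gamma]$, $\gamma<\pi/2$. It also gives mesh-independent angles for a class of finite element matrices. In particular, the methods of [1,2,5] become applicable to every complex symmetric H-matrix, whatever the signs of $W$ and $T$.

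The closest earlier idea known to us is the use of position-dependent multipliers to restore coercivity of Schrödinger operators with complex potentials [8,9]. Those results impose conditions on the gradient of the potential, whereas the imaginary diagonal here is arbitrary. The obstruction in our main proof is a sectorial analogue of the diagonal stability criterion of [10], and the existence argument follows the pattern of market equilibrium proofs [11]. Fast solvers are known for diagonally dominant matrices that are real symmetric [12], Hermitian [13] or real nonsymmetric [14]. We reduce the complex symmetric case deterministically to the first of these.

Section 2 studies the existence of the phases and the convergence of Algorithm 1.2. Section 3 computes the phases for diagonally dominant matrices. Section 4 gives analytical examples, including those that prove optimality, and Section 5 concludes.

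## 2. Convergence analysis

Denote by $F(B)=\{v^*Bv:\|v\|_2=1\}$ the numerical range of $B$. For $0<\varphi<\pi/2$, let

$$\Sigma_\varphi=\{re^{\mathrm it}:r\ge0,\ |t|\le\pi/2-\varphi\}.$$

Real parts of matrices are taken entrywise. If $B=B^T$, then $\operatorname{Re}B$ is the Hermitian part of $B$, so

$$F(B)\subset\Sigma_\varphi\iff \operatorname{Re}(e^{\pm\mathrm i\varphi}B)\succeq0.\tag{2.1}$$

The numerical range lies in the interior of $\Sigma_\varphi$ exactly when both matrices are positive definite.

We call $A$ *diagonally dominant* if $|a_{jj}|\ge\sum_{l\ne j}|a_{jl}|$ for all $j$. An *SDD matrix* is a real symmetric diagonally dominant matrix with nonnegative diagonal. A matrix $Z=\operatorname{diag}(z_j)$ is *passive* if all $\operatorname{Re}z_j\ge0$, and *strictly passive* if all $\operatorname{Re}z_j>0$. For $L\succeq0$ we write $\|v\|_L=(v^*Lv)^{1/2}$.

The first lemma is the standard estimate for splittings of this type; compare [2,4,5].

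**Lemma 2.1.** *Let $A=A^T$ be nonsingular and $F(U_\theta AU_\theta)\subset\Sigma_\varphi$. Then $H\succ0$, and the iteration matrix $M=(V+H)^{-1}(V-\mathrm iQ)$ has the following properties.*

(i) *If $V=\cot^2\varphi\,H$, then $\|M\|_H\le\cos\varphi$.*

(ii) *If $\varphi=\pi/4$ and $V=\alpha I$, then the iteration converges for every $\alpha>0$.*

**Proof.** By (2.1), $\cos\varphi\,H\pm\sin\varphi\,Q\succeq0$. Thus $H\succeq0$, and every null vector of $H$ is a null vector of $Q$. Since $A$ is nonsingular, $H\succ0$.

The matrix $H^{-1}Q$ is self-adjoint in the $H$-inner product and has norm at most $\cot\varphi$. In case (i), $M=\cos^2\varphi\,I-\mathrm i\sin^2\varphi\,H^{-1}Q$, which gives the bound. In case (ii), a unit eigenvector $v$ of $M$ has eigenvalue $(\alpha-\mathrm iv^*Qv)/(\alpha+v^*Hv)$. Its modulus is less than one because $|v^*Qv|\le v^*Hv$. □

To describe when suitable phases exist, denote

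$$\mathcal K_\varphi=\{e^{\mathrm i\varphi}X+e^{-\mathrm i\varphi}Y:\ X,Y\text{ real symmetric},\ X,Y\succeq0\}.$$

For $K\in\mathcal K_\varphi$, each nonzero $K_{jj}$ has argument in $[-\varphi,\varphi]$. If $K_{jj}=0$, then row and column $j$ vanish. We say that $\theta\in[-\varphi,\varphi]^n$ is *matched* to $K$ if $e^{\mathrm i\theta_j}K_{jj}=|K_{jj}|$ for all $j$, and we then put

$$\widehat K=U_\theta KU_\theta.$$

This matrix does not depend on the choice of a matched $\theta$. For real diagonal $D$ we have $DKD\in\mathcal K_\varphi$ and $\widehat{DKD}=D\widehat KD$. Finally, denote

$$\mathcal C_\varphi=\{A=A^T:\ \operatorname{Re}\operatorname{tr}(A\widehat K)\ge0\ \text{ for all }K\in\mathcal K_\varphi\}.$$

The main theorem identifies this convex cone with a scaling property.

**Theorem 2.2.** *For a complex symmetric matrix $A$ and $0<\varphi<\pi/2$, the following statements are equivalent.*

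(1) *For every passive $Z$ there is $\theta\in[-\varphi,\varphi]^n$ such that $F(U_\theta(A+Z)U_\theta)$ lies in $\Sigma_\varphi$, and in its interior if $Z$ is strictly passive.*

(2) *For every strictly passive $Z$ there are complex diagonal matrices $D_1,D_2$ such that $F(D_1(A+Z)D_2)$ lies in the interior of $\Sigma_\varphi$.*

(3) *$A\in\mathcal C_\varphi$.*

**Proof.** Clearly (1) implies (2).

*(2) implies (3).* Suppose that $\operatorname{Re}\operatorname{tr}(A\widehat K)<0$ for some $K\in\mathcal K_\varphi$. On the indices with $K_{jj}\ne0$, consider the real symmetric matrix $S$ with entries $\operatorname{Re}(a_{jl}\widehat K_{jl})$. The sum of its entries is negative. Hence there are $\lambda>0$ and a real vector $d\ne0$ with

$$Sd=-\lambda\operatorname{diag}(\widehat K_{jj})\,d.$$

Extend $d$ by zeros and replace $K$ by $DKD$, where $D=\operatorname{diag}(d)$. The new matrix $K=e^{\mathrm i\varphi}X+e^{-\mathrm i\varphi}Y$ is nonzero and satisfies

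$$\operatorname{Re}(A\widehat K)_{jj}=-\lambda\widehat K_{jj},\qquad j=1,\ldots,n.$$

Set $z_j=-(A\widehat K)_{jj}/\widehat K_{jj}$ if $\widehat K_{jj}\ne0$, and $z_j=1$ otherwise. Then $Z$ is strictly passive and $(A+Z)\widehat K$ has zero diagonal.

Take $D_1,D_2$ from (2). They are nonsingular, since the numerical range in (2) excludes zero. Let $\theta$ be matched to $K$, and put $E=D_2^{-1}U_\theta$ and

$$B=E^*D_1(A+Z)D_2E.$$

The numerical range of $B$ also lies in the interior of $\Sigma_\varphi$. The matrices $X$ and $Y$ are sums of terms $vv^T$ with real $v$, and they are not both zero. Therefore

$$\operatorname{Re}\operatorname{tr}(BK)=\operatorname{Re}\big(e^{\mathrm i\varphi}\operatorname{tr}(BX)\big)+\operatorname{Re}\big(e^{-\mathrm i\varphi}\operatorname{tr}(BY)\big)>0.$$

But $BK=E^*D_1(A+Z)\widehat KU_\theta^{-1}$ has zero diagonal, a contradiction.

*(3) implies (1).* Fix a passive $Z$. The set $\Delta=\{K\in\mathcal K_\varphi:\operatorname{Re}\operatorname{tr}K=1\}$ is compact and convex. Define

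$$\Phi(\theta,K)=\operatorname{Re}\operatorname{tr}\big(U_\theta(A+Z)U_\theta K\big).$$

To each $(\theta,K)\in[-\varphi,\varphi]^n\times\Delta$ assign the set

$$\{\theta':\theta'\text{ is matched to }K\}\times\operatorname*{arg\,min}_{K'\in\Delta}\Phi(\theta,K').$$

The first factor is a product of points and intervals. The second is nonempty and convex because $\Phi$ is real-linear in $K'$. By continuity, this set-valued map has a closed graph.

Kakutani's theorem [15] states that a set-valued self-map of a nonempty compact convex set in a Euclidean space has a fixed point if it has nonempty convex values and a closed graph. At a fixed point $(\theta,K)$ we obtain

$$\min_{K'\in\Delta}\Phi(\theta,K')=\operatorname{Re}\operatorname{tr}\big((A+Z)\widehat K\big)\ge\sum_j|K_{jj}|\operatorname{Re}z_j\ge0.$$

The last inequality is strict if $Z$ is strictly passive. Taking $K'=e^{\pm\mathrm i\varphi}vv^T/\cos\varphi$ for real unit vectors $v$ and using (2.1) proves (1). □

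Condition (3) is linear in $A$. This gives the assembly principle.

**Corollary 2.3.** *Let $A=\sum_eR_e^TA_eR_e$, where each $R_e$ restricts a vector to a subset of its coordinates. If every complex symmetric element matrix $A_e$ has property (2) of Theorem 2.2, then $A$ and all its principal submatrices have property (1), with the same $\varphi$.*

**Proof.** For $K\in\mathcal K_\varphi$, the matrix $K_e=R_eKR_e^T$ belongs to $\mathcal K_\varphi$ in the smaller dimension, and $\widehat{K_e}=R_e\widehat KR_e^T$. Hence

$$\operatorname{Re}\operatorname{tr}(A\widehat K)=\sum_e\operatorname{Re}\operatorname{tr}(A_e\widehat{K_e})\ge0.$$

For a principal submatrix, extend $K$ by zeros. □

To verify condition (3), we need to locate the entries of $\widehat K$.

**Lemma 2.4.** *Let $0<\varphi\le\pi/4$, $K\in\mathcal K_\varphi$ and $r_j=|K_{jj}|^{1/2}$. For $j\ne l$ we have $\widehat K_{jl}=\rho\,r_jr_l$, where $|\rho|\le1$ and each of $1\pm\rho$ is zero or has argument in $[-2\varphi,2\varphi]$.*

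**Proof.** If $r_jr_l=0$, take $\rho=0$. Otherwise rescale so that $r_j=r_l=1$. The equation $e^{\mathrm i\varphi}X_{jj}+e^{-\mathrm i\varphi}Y_{jj}=e^{-\mathrm i\theta_j}$ gives

$$X_{jj}=\frac{\sin(\varphi-\theta_j)}{\sin2\varphi},\qquad Y_{jj}=\frac{\sin(\varphi+\theta_j)}{\sin2\varphi}.$$

Put $t=(\theta_j+\theta_l)/2$ and

$$p=e^{\mathrm i(t+\varphi)}\frac{\sin(\varphi-t)}{\sin2\varphi},\qquad q=e^{\mathrm i(t-\varphi)}\frac{\sin(\varphi+t)}{\sin2\varphi}.$$

Then $p+q=1$. By concavity of the sine, $|X_{jl}|\le(X_{jj}+X_{ll})/2\le|p|$, and likewise $|Y_{jl}|\le|q|$. Thus $\rho=e^{\mathrm it}K_{jl}=\xi p+\eta q$ with $\xi,\eta\in[-1,1]$.

Since $2\varphi\le\pi/2$, we have $\operatorname{Re}(p\bar q)\ge0$, and so $|\rho|\le|p+q|=1$. Moreover, $1\pm\rho=(1\pm\xi)p+(1\pm\eta)q$ is a nonnegative combination of $e^{\mathrm i(t+\varphi)}$ and $e^{\mathrm i(t-\varphi)}$, where $|t|\le\varphi$. □

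The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{jl}|$. The next theorem lists three classes of matrices in the cone.

**Theorem 2.5.** *A complex symmetric matrix $A$ belongs to $\mathcal C_\varphi$ in each of the following cases.*

(1) *The diagonal of $A$ is real and nonnegative, $\langle A\rangle\succeq0$, and $\varphi=\pi/4$.*

(2) *$A=\sum_ey_ec_ec_e^T$, where each $c_e\in\mathbb R^n$ has at most two nonzero entries, $|\arg y_e|\le\gamma<\pi/2$, and $\varphi=\pi/4-\gamma/2$.*

(3) *There are an SDD matrix $L$ and $\tau\ge1$ with $\operatorname{Re}A\succeq L$ and $|u^TAv|\le\tau\|u\|_L\|v\|_L$ for all $u,v\in\mathbb C^n$, and $\varphi=1/(5\tau)$.*

*In each case, if $Z$ is passive and $A+Z$ is nonsingular, then $\theta$ and $V$ can be chosen so that Algorithm 1.2 for $A+Z$ satisfies $\|M\|_H\le\cos\varphi$.*

**Proof.** The last assertion follows from Theorem 2.2 and Lemma 2.1. Let $K\in\mathcal K_\varphi$.

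*Case 1.* Lemma 2.4 gives $\operatorname{Re}\operatorname{tr}(A\widehat K)\ge r^T\langle A\rangle r\ge0$.

*Case 2.* If a real vector $c$ is supported on $\{j,l\}$, then

$$c^T\widehat Kc=(|c_j|r_j-|c_l|r_l)^2+2|c_jc_l|r_jr_l(1\pm\rho).$$

This number is zero or has argument in $[-2\varphi,2\varphi]$. Since $\gamma+2\varphi=\pi/2$, every term $y_ec_e^T\widehat Kc_e$ has nonnegative real part.

*Case 3.* Write $X_{jl}=x_j^Tx_l$ and $Y_{jl}=y_j^Ty_l$ with real vectors, and put $\xi_j=(x_j,y_j)$. For a real vector $\xi=(x,y)\ne0$, define

$$s=\frac{\|x\|^2-\|y\|^2}{\|\xi\|^2},\qquad t=-\arctan(s\tan\varphi),$$

$$g(\xi)=\big(e^{\mathrm i(t+\varphi)/2}x,\ e^{\mathrm i(t-\varphi)/2}y\big)-\xi,$$

and set $g(0)=0$. The numbers $t(\xi_j)$ are matched phases for $K$. Hence $\widehat K=(\Xi+\Gamma)(\Xi+\Gamma)^T$, where $\Xi$ and $\Gamma$ have rows $\xi_j^T$ and $g(\xi_j)^T$.

We have $\|\nabla s\|=2\sqrt{1-s^2}/\|\xi\|$, so $\|\nabla t\|\le2\tan\varphi/\|\xi\|$. Also $|e^{\mathrm i(t\pm\varphi)/2}-1|\le\varphi$. By the product rule, the odd function $g$ is Lipschitz with constant

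$$\epsilon=\varphi+\tan\varphi\le0.41/\tau.$$

The matrix $L$ is a nonnegative combination of matrices $e_je_j^T$ and $(e_j\pm e_l)(e_j\pm e_l)^T$. It follows that $\operatorname{tr}(\Gamma^*L\Gamma)\le\epsilon^2\operatorname{tr}(\Xi^TL\Xi)$. The hypotheses on $A$ and the Cauchy–Schwarz inequality now give

$$\operatorname{Re}\operatorname{tr}(A\widehat K)\ge(1-2\tau\epsilon-\tau\epsilon^2)\operatorname{tr}(\Xi^TL\Xi)\ge0.\qquad\square$$

Case (2) describes a network with branch admittances $y_e$, to which $Z$ adds shunts. Case (3) is applied to finite elements in Section 4. Neither case requires $A$ to be diagonally dominant.

Case (1) is the weakest possible condition on the moduli of the entries. Recall that a complex symmetric $A$ is an *H-matrix* if $\langle A\rangle\succ0$.

**Corollary 2.6.** *A complex symmetric matrix $A$ is an H-matrix if and only if, for every complex symmetric $B$ with $\langle B\rangle=\langle A\rangle$, there is a diagonal unitary $U$ such that $UBU$ has positive definite real and imaginary parts.*

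**Proof.** Suppose that $\langle B\rangle\succ0$. A diagonal unitary congruence makes the diagonal of $B$ positive. Then $B-\epsilon I\in\mathcal C_{\pi/4}$ for small $\epsilon>0$. Apply Theorem 2.2 with $Z=\epsilon I$, and add $\pi/4$ to all phases. This turns $\Sigma_{\pi/4}$ into the first quadrant.

Conversely, take $B=\langle A\rangle$. The numerical range of $UBU$ lies in the open first quadrant. The diagonal entries show that every $u_{jj}^2$ lies there too. If $Bv=\lambda v$ with $v\neq0$, and $x=U^{-1}v$, then

$$x^*UBUx=\lambda\sum_ju_{jj}^2|v_j|^2.$$

Hence $\lambda>0$. □

For diagonally dominant matrices a second fixed-point argument gives more. The two parts inherit the dominance, and semi-definiteness extends to block dominance in the sense of [16], for blocks of any size.

**Theorem 2.7.** *Let $A=A^T$ have nonsingular square diagonal blocks $A_{jj}$ with*

$$\sigma_{\min}(A_{jj})\ge\sum_{l\ne j}\|A_{jl}\|_2\quad\text{for all }j.$$

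*Then there is a nonsingular block diagonal $U$ such that the real and imaginary parts of $U^TAU$ are positive semi-definite. If all blocks have order one, then $U$ can be chosen unitary, with both parts SDD.*

**Proof.** Put $d_j=\sigma_{\min}(A_{jj})$. Takagi's factorization [17] gives $A_{jj}=P_jS_jP_j^T$, with $P_j$ unitary and $S_j$ the diagonal matrix of singular values. Apply the congruence with diagonal blocks $\overline{P_j}(d_jS_j^{-1})^{1/2}$. These have norm one, so we may assume that $A_{jj}=d_jI$ and that the numbers $w_{jl}=\|A_{jl}\|_2$ satisfy $\sum_{l\ne j}w_{jl}\le d_j$.

For real symmetric matrices $0\preceq C_j\preceq I$, let $U_j=\exp(\frac{\mathrm i}2\arcsin C_j^{1/2})$. This matrix is symmetric and unitary, and

$$U_j^2=(I-C_j)^{1/2}+\mathrm iC_j^{1/2}.$$

For $l\ne j$ with $w_{jl}>0$, write $U_jA_{jl}U_l=w_{jl}(X_{jl}+\mathrm iY_{jl})$ with real $X_{jl},Y_{jl}$. Since $X_{jl}+\mathrm iY_{jl}$ has norm one,

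$$X_{jl}X_{jl}^T+Y_{jl}Y_{jl}^T\preceq I.$$

Therefore the simultaneous substitution

$$C_j\longmapsto\sum_l\frac{w_{jl}}{d_j}Y_{jl}Y_{jl}^T$$

is a continuous self-map of a compact convex set. By Brouwer's theorem it has a fixed point. There we also have $I-C_j\succeq\sum_l(w_{jl}/d_j)X_{jl}X_{jl}^T$. The square root is operator monotone and operator concave [18], so

$$d_j(I-C_j)^{1/2}\succeq\sum_lw_{jl}(X_{jl}X_{jl}^T)^{1/2},\qquad d_jC_j^{1/2}\succeq\sum_lw_{jl}(Y_{jl}Y_{jl}^T)^{1/2}.\tag{2.2}$$

For every real matrix $X$, the singular value decomposition shows that

$$\begin{pmatrix}(XX^T)^{1/2}&X\\X^T&(X^TX)^{1/2}\end{pmatrix}\succeq0.$$

Since $X_{lj}=X_{jl}^T$ and $Y_{lj}=Y_{jl}^T$, (2.2) expresses each part of $U^TAU$ as a sum of such matrices and a positive semi-definite block diagonal matrix. For blocks of order one, all congruences used are unitary, and (2.2) says that both parts are SDD. □

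In the scalar case a zero diagonal entry forces a zero row and column. The conclusion therefore holds for every complex symmetric diagonally dominant matrix.

## 3. Computation of the parameters

The preceding proofs are not constructive. In this section we compute the phases for a strictly diagonally dominant $A=A^T$. After a diagonal unitary congruence,

$$a_{jj}=d_j>0,\qquad a_{jl}=w_{jl}e^{\mathrm i\eta_{jl}}\ \ (l\ne j),\qquad\sum_lw_{jl}\le(1-\delta)d_j,\tag{3.1}$$

where $w_{jl}\ge0$, $\eta_{jl}=\eta_{lj}$ and $0<\delta\le1/2$. Sums over $l$ exclude $j$, and inequalities between vectors are entrywise.

For $|s|\le\pi/4$ and $\mu>0$, denote

$$f_0(s)=s,\qquad f_\mu(s)=s-\frac{\mu\sinh(s/\mu)}{\cosh(\pi/(4\mu))}.$$

Extend these functions to $\mathbb R$ by $f(s+\pi/2)=-f(s)$. Then $f_\mu\in C^2$ for $\mu>0$, and $|f_\mu-f_0|\le\mu$. The triangle wave $f_0$ satisfies

$$|\cos(s\pm\pi/4)|=\cos(f_0(s)\pm\pi/4).\tag{3.2}$$

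With $\beta_{jl}=\eta_{jl}+(\theta_j+\theta_l)/2$, define

$$G_\mu(\theta)_j=d_j\theta_j-\sum_lw_{jl}f_\mu(\beta_{jl}).$$

We approximate a zero of $G_0$ by Newton continuation in $\mu$. Smoothing of this kind is familiar from complementarity problems [19]. Stability of the Jacobian in the maximum norm is used for real matrix scaling in [20]; see also [21] for path following with M-matrices.

**Algorithm 3.1.** Computation of the phases.

Set $\nu=\ln(2/\delta)$, $\mu=2$ and $\theta=0$. While $\mu>\delta/3$:

1. Replace $\mu$ by $\mu e^{-1/(30\nu)}$.
2. With $J=G_\mu'(\theta)$, find $h$ such that $|Jh+G_\mu(\theta)|\le\mu\delta d/100$.
3. Replace $\theta$ by $\theta+h$.

**Lemma 3.2.** *For $\mu>0$, the function $q_\mu=1-f_\mu'$ satisfies $0<q_\mu<2$ and*

$$|q_\mu'|\le q_\mu/\mu,\qquad|\partial_\mu f_\mu|\le\nu(q_\mu+\delta),\qquad\mu|\partial_\mu q_\mu|\le\nu(q_\mu+\delta).$$

**Proof.** For $|s|\le\pi/4$, put $u=s/\mu$, $v=\pi/(4\mu)$ and $p=\cosh u/\cosh v\in(0,1]$. Then $q_\mu(s)=p$ and $q_\mu(s+\pi/2)=2-p\ge p$. It suffices to prove the three bounds for such $s$, with $p$ on the right. The first is immediate.

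The function $u\tanh u-\ln\cosh u$ increases from $0$ to $\ln2$ on $[0,\infty)$. Hence

$$0\le\mu\,\partial_\mu p=p\,(v\tanh v-u\tanh u)\le p\ln(2/p).$$

Differentiating $f_0-f_\mu=\mu p\tanh u$ and using $|\tanh u-u\operatorname{sech}^2u|\le1$ gives $|\partial_\mu f_\mu|\le p+p\ln(2/p)$. Finally,

$$p+p\ln(2/p)=\nu p+p\big(1+\ln(\delta/p)\big)\le\nu p+\delta,$$

and $\nu\ge1$. □

The number of steps depends only on the margin $\delta$.

**Theorem 3.3.** *Under (3.1), Algorithm 3.1 stops after $\lceil30\ln(2/\delta)\ln(6/\delta)\rceil$ steps. Every matrix $J$ is positive definite and SDD, and it vanishes wherever $A$ does. At termination both matrices $\operatorname{Re}(e^{\pm\mathrm i\pi/4}U_\theta AU_\theta)$ are SDD, and in row $j$ the diagonal entry exceeds the sum of the other moduli by at least $\delta d_j/3$.*

**Proof.** The step count follows from the rule for $\mu$. Put

$$m_\mu(\theta)_j=\delta d_j+\sum_lw_{jl}q_\mu(\beta_{jl}),$$

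so that $m_\mu\le2d$. The Jacobian is symmetric, with $J_{jl}=-\frac12w_{jl}f_\mu'(\beta_{jl})$ and $J_{jj}=d_j+\sum_lJ_{jl}$. Therefore

$$J_{jj}-\sum_l|J_{jl}|=d_j-\sum_lw_{jl}+\sum_lw_{jl}\min\{q_\mu(\beta_{jl}),1\}\ge\tfrac12m_\mu(\theta)_j.$$

This proves the assertions on $J$. Considering an index at which $|h_j|$ is largest, we also obtain

$$|Jh|\le c\,m_\mu(\theta)\quad\Longrightarrow\quad\|h\|_\infty\le2c.\tag{3.3}$$

We show by induction that, initially and after every step,

$$|G_\mu(\theta)|\le\frac{\mu}{20}\,m_\mu(\theta).\tag{3.4}$$

It holds initially because $|f_2|<0.04$ and $q_2>0.9$.

Let $\mu'=\mu e^{-1/(30\nu)}$. Lemma 3.2 gives $t|\partial_tm_t|\le\nu m_t$ and $|\partial_tG_t|\le\nu m_t$. Thus $m_t\le e^{1/30}m_{\mu'}$ for $\mu'\le t\le\mu$. Since $\mu-\mu'\le\mu/(30\nu)$ and $\mu\le e^{1/30}\mu'$,

$$|G_{\mu'}(\theta)|\le\Big(\frac1{20}+\frac1{30}\Big)e^{1/15}\mu'm_{\mu'}(\theta)\le0.09\,\mu'm_{\mu'}(\theta).$$

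The computed step therefore satisfies $|Jh|\le0.1\,\mu'm_{\mu'}(\theta)$, and (3.3) gives $\|h\|_\infty\le\mu'/5$. By Lemma 3.2, each $q_{\mu'}(\beta_{jl})$ changes by a factor between $e^{-1/5}$ and $e^{1/5}$ along this step. Taylor's formula and $|f_{\mu'}''|\le q_{\mu'}/\mu'$ yield

$$|G_{\mu'}(\theta+h)|\le\Big(\frac1{100}+\frac{e^{1/5}}{50}\Big)\mu'm_{\mu'}(\theta)\le0.043\,\mu'm_{\mu'}(\theta+h).$$

This proves (3.4).

At termination, $|G_0(\theta)|\le1.1\,\mu d\le1.1\,\delta d/3$. Hence $\theta_j$ is within $1.1\,\delta/3$ of

$$\bar\theta_j=\sum_l\frac{w_{jl}}{d_j}f_0(\beta_{jl}).$$

This is a convex combination of the numbers $f_0(\beta_{jl})$ and $0$, in which $0$ has weight at least $\delta$. The functions $\cos(t\pm\pi/4)$ are concave on $[-\pi/4,\pi/4]$ and $1$-Lipschitz on $\mathbb R$. Jensen's inequality and (3.2) give

$$d_j\cos(\theta_j\pm\pi/4)\ge\sum_lw_{jl}|\cos(\beta_{jl}\pm\pi/4)|+\Big(\frac1{\sqrt2}-\frac{1.1}3\Big)\delta d_j.$$

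The last coefficient exceeds $1/3$. □

Combining Algorithms 3.1 and 1.2 gives a complete solver. We assume exact arithmetic and count an elementary function evaluation as one operation.

**Corollary 3.4.** *Let $A$ be nonsingular, complex symmetric and diagonally dominant, with $N$ nonzero entries. Given $\kappa\ge\operatorname{cond}_2(A)$ and $0<\varepsilon\le1/2$, a vector $\tilde x$ with $\|\tilde x-x\|_2\le\varepsilon\|x\|_2$ can be obtained from $O(\log^2(\kappa/\varepsilon))$ approximate solves with SDD matrices that vanish wherever $A$ does. Each solve needs relative energy-norm accuracy $(\varepsilon/(n\kappa))^{O(1)}$ and is accompanied by $O(N)$ further operations.*

**Proof.** Put $\delta=\varepsilon/(8\kappa)$ and multiply the off-diagonal part of $A$ by $1-\delta$. That part has norm at most $\max_j|a_{jj}|\le\|A\|_2$, so the solution changes by at most $\varepsilon\|x\|_2/7$. After normalization (3.1) holds, and $\max_ld_l\le\kappa\|Ae_j\|_2\le2\kappa d_j$ for all $j$, where $A$ is the original matrix.

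In Algorithm 3.1 we have $J\preceq2\operatorname{diag}(d)$, and the exact Newton step $h^*$ satisfies $\|h^*\|_\infty\le\mu/5$. If $\|h-h^*\|_J\le\zeta\|h^*\|_J$, then

$$|(J(h-h^*))_j|\le\sqrt{J_{jj}}\,\|h-h^*\|_J\le0.6\,\zeta\sqrt{n\kappa}\,\mu d_j.$$

Thus $\zeta=\delta/(60\sqrt{n\kappa})$ is sufficient.

By Theorem 3.3, $H$ is SDD with condition number $O(\kappa/\delta)$. Run Algorithm 1.2 with $V=H$ and $y^{(0)}=0$. If $e$ is the current error, the exact correction is $\frac12(I+\mathrm iH^{-1}Q)e$, whose $H$-norm is at most $\|e\|_H/\sqrt2$. Compute its real and imaginary parts from the residual by two SDD solves of relative accuracy $1/10$. The error then contracts by at most $1.1/\sqrt2<0.8$, so $O(\log(\kappa/\varepsilon))$ iterations suffice. □

Spielman and Teng [12] solve an SDD system to relative energy-norm accuracy $\zeta$ in expected time $O(N\log^cn\,\log(1/\zeta))$, for an absolute constant $c$. With their solver the total expected time is $O(N\log^cn\,\log^3(n\kappa/\varepsilon))$.

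## 4. Examples

The examples in this section are analytical; no numerical experiments are reported.

**Example 1.** This example proves optimality. For $0\le\gamma<\pi/2$ and small $\epsilon>0$, consider

$$B=e^{-\mathrm i\gamma}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\mathrm i\epsilon I.$$

For nonsingular diagonal $D_1,D_2$ we have $D_1BD_2=D_2^*(\Omega B)D_2$ with $\Omega$ diagonal and nonsingular. On the vectors $(1,\pm1)^T$, the quadratic form of $\Omega B$ takes the values

$$\mathrm i\epsilon\operatorname{tr}\Omega\qquad\text{and}\qquad(2e^{-\mathrm i\gamma}+\mathrm i\epsilon)\operatorname{tr}\Omega.$$

If $\operatorname{tr}\Omega\ne0$, the angle between them is independent of $\Omega$ and tends to $\pi/2+\gamma$ as $\epsilon\to0$. If $\operatorname{tr}\Omega=0$, the diagonal entries of $\Omega B$ are nonzero and opposite.

Thus $\varphi$ cannot be increased in case (2) of Theorem 2.5, nor in case (1), as $\gamma=0$ shows. Taking $\tau=1/\cos\gamma$ shows that case (3) fails for $\varphi>\frac12\arcsin(1/\tau)$, so its order in $\tau$ is optimal.

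The contraction factors in cases (1) and (2) are also optimal in the following sense. Suppose that $\|I-P^{-1}C\|_P\le\cos\varphi$ for some Hermitian $P\succ0$. Then $|1-v^*Cv/v^*Pv|\le\cos\varphi$ for all $v\ne0$, which implies $F(C)\subset\Sigma_\varphi$. Hence no diagonal scaling, followed by a one-step splitting with a Hermitian positive definite matrix $P$, has a smaller worst-case factor in the $P$-norm.

**Example 2.** A positive semi-definite real part is not enough. Let $A$ be the $3\times3$ matrix of ones. Put $c=1/\cos(\varphi/2)$, $x=(1,0,-c)^T$, $y=(0,1,-c)^T$ and $K=e^{\mathrm i\varphi}xx^T+e^{-\mathrm i\varphi}yy^T$. The matched phases are $(-\varphi,\varphi,0)$, and

$$\operatorname{tr}(A\widehat K)=(1-ce^{\mathrm i\varphi/2})^2+(1-ce^{-\mathrm i\varphi/2})^2=-2\tan^2(\varphi/2)<0.$$

Thus $A$ belongs to no $\mathcal C_\varphi$. In particular, "two nonzero entries" cannot be replaced by "three" in Theorem 2.5(2).

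**Example 3.** Consider the five-point discretization of

$$-\triangle u+\sigma_1u+\mathrm i\sigma_2u=f$$

with Dirichlet conditions, which is tested in [5] with constant $\sigma_2>0$. Assume only that its real part $W$ is positive definite, and let $\sigma_2$ be any real function. Since $W=\langle W\rangle$, Theorem 2.5(1) applies to $W$ with $Z=\mathrm i\operatorname{diag}(\sigma_2)$. Suitable phases therefore give a contraction factor of at most $\sqrt2/2$ on every mesh, whatever the size and sign changes of $\sigma_2$. With the same phases and $V=\alpha I$, the iteration converges for all $\alpha>0$.

In contrast, let $\sigma_2$ take both values $\pm s$ on a fixed mesh. As $s\to\infty$, the angle between two of the diagonal entries tends to $\pi$. By the last paragraph of Example 1, no scalar multiplier gives an energy-norm factor bounded away from one.

**Example 4.** Let each complex symmetric element matrix $A_e$, of order $n_e$, satisfy

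$$A_e\mathbf 1=0,\qquad\operatorname{Re}A_e\succeq\lambda_e\Pi_e,\qquad\|A_e\|_2\le\tau\lambda_e,$$

where $\Pi_e=I-\mathbf 1\mathbf 1^T/n_e$, $\lambda_e>0$ and $\tau\geq 1$. Theorem 2.5(3) applies to $A_e$ with $L=\lambda_e\Pi_e$. By Corollary 2.3, the assembled matrix lies in $\mathcal C_{1/(5\tau)}$, also after Dirichlet nodes are removed. Comparisons of element matrices with graph Laplacians appear in [22].

These hypotheses hold for Lagrange elements of fixed degree for $-\nabla\cdot(a\nabla u)$ on shape-regular simplicial meshes, when $a$ is a nonzero constant on each element and $|\arg a|\le\gamma<\pi/2$. By scaling to the reference element, $\tau$ depends only on the dimension, the degree, the shape regularity and $\gamma$. The resulting angle is independent of the mesh size, of the jumps in $|a|$ and of any added passive diagonal term.

## 5. Conclusions

We characterized the complex symmetric matrices that can be scaled into a given sector after every strictly passive diagonal perturbation, and we showed that this property survives assembly with the same angle. Up to a diagonal unitary congruence, the class with semi-definite real and imaginary parts contains all complex symmetric diagonally dominant matrices and H-matrices. The angles obtained for these matrices and for sectorial networks are optimal.

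For strictly diagonally dominant matrices, the phases are computed from a number of real SDD systems that depends only on the dominance margin. For the other classes, including block dominant matrices, we proved that the scalings exist but did not give a comparably fast way to compute them.

## References

[1] O. Axelsson, A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, Numer. Linear Algebra Appl. 7 (2000) 197–218.

[2] Z.-Z. Bai, M. Benzi, F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011) 297–317.

[3] Z.-Z. Bai, G.H. Golub, M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603–626.

[4] C.-X. Li, S.-L. Wu, A single-step HSS method for non-Hermitian positive definite linear systems, Appl. Math. Lett. 44 (2015) 26–29.

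[5] M.-L. Zeng, C.-F. Ma, A parameterized SHSS iteration method for a class of complex symmetric system of linear equations, Comput. Math. Appl. 71 (2016) 2124–2131.

[6] M. Benzi, D. Bertaccini, Block preconditioning of real-valued iterative algorithms for complex linear systems, IMA J. Numer. Anal. 28 (2008) 598–618.

[7] M. Makhdomi, D.K. Salkuyeh, A variant of the block preconditioner for indefinite complex symmetric linear systems, arXiv:2608.29985, 2026.

[8] Y. Almog, B. Helffer, On the spectrum of non-selfadjoint Schrödinger operators with compact resolvent, Comm. Partial Differential Equations 40 (2015) 1441–1466.

[9] D. Krejčiřík, N. Raymond, J. Royer, P. Siegl, Non-accretive Schrödinger operators and exponential decay of their eigenfunctions, Israel J. Math. 221 (2017) 779–802.

[10] G.P. Barker, A. Berman, R.J. Plemmons, Positive diagonal solutions to the Lyapunov equations, Linear Multilinear Algebra 5 (1978) 249–256.

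[11] G. Debreu, Market equilibrium, Proc. Natl. Acad. Sci. USA 42 (1956) 876–878.

[12] D.A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014) 835–885.

[13] R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva, D.A. Spielman, Sparsified Cholesky and multigrid solvers for connection Laplacians, in: Proc. STOC, 2016, arXiv:1512.01892.

[14] M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, in: Proc. FOCS, 2018, arXiv:1811.10722.

[15] S. Kakutani, A generalization of Brouwer's fixed point theorem, Duke Math. J. 8 (1941) 457–459.

[16] D.G. Feingold, R.S. Varga, Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem, Pacific J. Math. 12 (1962) 1241–1250.

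[17] R.A. Horn, C.R. Johnson, Matrix Analysis, second ed., Cambridge University Press, 2013.

[18] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[19] C. Chen, O.L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl. 5 (1996) 97–138.

[20] M.B. Cohen, A. Mądry, D. Tsipras, A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, in: Proc. FOCS, 2017.

[21] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619, 2025.

[22] E.G. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal. 46 (2008) 3264–3284.
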